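# A Converse to Amplification by Subsampling: Simulating NoisySGD under Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Poisson subsampling lets an analyst with $N$ records and a Rényi budget $\epsilon$ make about $\epsilon N^2$ locally private one-record queries. We prove a converse for NoisySGD. Take any adaptive composition of Poisson-subsampled Gaussian mechanisms on clipped sums, with any batch sizes and any number of epochs. Assume that its noise multipliers are bounded below by a constant and that its moments-accountant cost at order 2 is $\epsilon\le1$. If the records are i.i.d. from an unknown member of a finite class $\mathcal P$, then $O(1+\epsilon N^2\log|\mathcal P|)$ users, each sending one locally private bit, suffice to reproduce the law of the whole transcript to any constant total variation error. The exponent 2 is optimal. For arbitrary distributions on $d$-bit records, $O(N^4d)$ users suffice.

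Lower bounds for local privacy and statistical queries therefore transfer to these algorithms. For example, they need $\Omega(2^{d/2})$ records to learn parities, although $O(d)$ suffice under central differential privacy. We also treat arbitrary mechanisms in place of Gaussian sums. With cost at most 1 and polynomially many records and rounds, learning parities requires expected batch size $\Omega(d/\log^3d)$. Our simulations are information-theoretic and need not be efficient.

## 1. Introduction

Much of private machine learning follows one recipe: draw a minibatch, run a private mechanism on it, and repeat while a moments accountant adds up the cost. The main example is NoisySGD (Abadi et al., 2016), whose $t$th step releases

$$Y_t=\sum_{i\in I_t}g_t(x_i)+\sigma_tZ_t. \tag{1}$$

Here $I_t$ is a Poisson sample, $g_t$ is a clipped gradient that depends on earlier releases, and $Z_t$ is standard Gaussian. Zhu & Wang (2019) gave the exact cost of (1) at integer Rényi orders and extended the accountant to arbitrary mechanisms. They proposed using it to assemble learning algorithms from more varied parts.

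We ask what this recipe can compute. Does it retain the power of a trusted curator? The natural comparison is with the local model, in which every user randomizes their own record and there is no curator.

Amplification by subsampling gives one direction of the comparison. Applying a constant-privacy local randomizer to one randomly sampled record costs $O(1/N^2)$. A budget of $\epsilon$ thus pays for about $\epsilon N^2$ such queries.

It is tempting to think that the reverse direction is immediate, because (1) resembles a statistical query. There are two obstacles. First, with batch size $b$, the added noise has order 1 while the sampling error can have order $\sqrt b$, so the noise does not mask the sample. Second, records are reused. Each query is correlated with the records it is applied to, and the records are dependent given the transcript.

Our contributions are as follows.

1. We prove the converse for every adaptive composition of steps (1) on i.i.d. records (Theorem 4). With noise multipliers bounded below and cost $\epsilon\le1$, it can be simulated on a finite class $\mathcal P$ by $O(1+\epsilon N^2\log|\mathcal P|)$ local users. The number of rounds, the batch sizes and the model dimension do not enter. The bound is optimal up to logarithmic factors in $|\mathcal P|$.

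2. We deduce that such algorithms can be simulated by statistical queries (Corollary 7). We also show that they need $\Omega(\sqrt K)$ records to select among $K$ candidates (Corollary 9). For this task, unlimited adaptivity improves on a single noisy sum by at most a logarithmic factor, whereas the exponential mechanism needs only $O(\log K)$ records.

3. We prove a local simulation for arbitrary subsampled mechanisms, on classes of distributions with bounded density (Theorem 8). Its cost is exponential in the batch size, which is unavoidable. It implies that, for parities, polynomially many rounds cannot make up for batches much smaller than the non-private sample complexity.

The main new idea is a way to split Gaussian noise. One part hides a record. The other part certifies, through reverse hypercontractivity, that little about the distribution leaks through the first.

## 2. Background and Problem Setup

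Records lie in a finite set $\mathcal X$. Data sets are multisets, and neighbors differ by adding or removing one record.

**Rényi differential privacy.** A mechanism $\mathcal M$ is $(\alpha,\epsilon)$-RDP if $D_\alpha(\mathcal M(D)\|\mathcal M(D'))\le\epsilon$ for all neighbors $D,D'$ (Mironov, 2017). We use only order 2, for which $e^{D_2(P\|Q)}=\mathbb E_Q[(dP/dQ)^2]$. A guarantee at any higher order implies the same guarantee at order 2.

**Poisson subsampling and the moments accountant.** A Poisson sample of rate $\gamma$ contains each record independently with probability $\gamma$. By the case $\alpha=2$ of Zhu & Wang (2019, Theorem 5), running a $(2,\epsilon_0)$-RDP mechanism on such a sample costs at most

$$\log\big(1+\gamma^2(e^{\epsilon_0}-1)\big). \tag{2}$$

For (1) we have $\epsilon_0=1/\sigma_t^2$. The accountant sums these costs. See Steinke (2022) for later refinements.

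**Definition 1 (Gaussian composition).** In each of finitely many rounds, the algorithm chooses $\gamma_t\in[0,1]$, $\sigma_t>0$ and a map $g_t$ from $\mathcal X$ to a Euclidean unit ball, as measurable functions of $Y_{<t}$. It then observes (1), where $I_t$ is a fresh Poisson sample of rate $\gamma_t$. Its *cost* $\epsilon$ and its *cost at reduced noise* $\tilde\epsilon$ are

$$\epsilon=\sup\sum_t\log\big(1+\gamma_t^2(e^{1/\sigma_t^2}-1)\big),\qquad \tilde\epsilon=\sup\sum_t\log\big(1+\gamma_t^2(e^{5/\sigma_t^2}-1)\big),$$

with suprema over transcripts. We put $B^2=e^{\tilde\epsilon}-1$ and assume $0<B<\infty$.

This covers any architecture, loss or optimizer, and any clipping or projection rule chosen from earlier releases. A round with $g_t=0$ supplies internal randomness.

Suppose all $\sigma_t\ge\sigma_0$, and let $\kappa=5e^{4/\sigma_0^2}$. Then $e^{5/\sigma_t^2}-1\le\kappa(e^{1/\sigma_t^2}-1)$. Since $\log(1+\kappa z)\le\kappa\log(1+z)$ for $z\ge0$, we get $\tilde\epsilon\le\kappa\epsilon$. Hence

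$$B^2\le(e^\kappa-1)\,\epsilon\qquad\text{whenever }\epsilon\le1. \tag{3}$$

**Definition 2 (General composition).** Fix $1\le b\le N$, $\gamma=b/N$ and $\epsilon_1,\dots,\epsilon_T\ge0$. In round $t$, the algorithm uses its earlier outputs to choose any $(2,\epsilon_t)$-RDP mechanism with countable range. It runs this mechanism on a fresh Poisson sample of rate $\gamma$. Its cost is $\sum_t\log(1+\gamma^2(e^{\epsilon_t}-1))$.

For either kind of algorithm $\mathcal A$, we write $\mathcal A(P)$ for the law of the transcript on $N$ i.i.d. records from $P$.

**Local protocols and statistical queries.** In a *one-bit protocol*, users hold independent records from $P$ and each speaks once. The server chooses $u_j:\mathcal X\to[-1,1]$ from earlier messages and its own coins. User $j$ returns $z_j\in\{\pm1\}$ with mean $u_j(x_j)/3$. Both answers have probability in $[1/3,2/3]$, so the protocol is $(\log2)$-locally private. A *statistical query* of tolerance $\tau$ returns $\mathbb E_Pu$ to within $\tau$, for a chosen $u:\mathcal X\to[-1,1]$ (Kearns, 1998).

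**Definition 3 (Simulation).** A protocol *$\eta$-simulates* $\mathcal A$ on $\mathcal P$ if, for every $P\in\mathcal P$, its output law is within total variation distance $\eta$ of $\mathcal A(P)$.

The protocol then solves every statistical task on $\mathcal P$ that $\mathcal A$ solves, with failure probability larger by at most $\eta$. Bun et al. (2023) and Blanc et al. (2025) likewise compare privacy notions through the tasks they can solve.

**Earlier limits on private learning.** Noisy sums can answer statistical queries (Blum et al., 2005; Bassily et al., 2016). Kasiviswanathan et al. (2011) proved that local learning and statistical query learning are polynomially equivalent, and separated both from central privacy using parities. Their simulation relies on each user adding their own noise.

The closest work is that of Cheu & Ullman (2021). They proved lower bounds of $\Omega(\sqrt K)$ for selection and $\Omega(2^{d/2})$ for agnostic parity learning in the pan-private and robust shuffle models, where each record is used once. Our record-by-record hybrid follows theirs, and our contribution is to handle reuse. Reuse can matter greatly: two rounds of shuffling already permit general secure computation (Beimel et al., 2020).

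Abbe et al. (2021) studied non-private SGD with rounded gradients. It simulates every sample-based learner at precision finer than about $1/b$, and is limited to statistical queries at precision coarser than about $1/\sqrt b$. NoisySGD perturbs the average gradient by $\sigma/b$, which typically lies between these scales. Feldman & Ghazi (2017) studied queries on batches of fresh samples. Ertan & van Dijk (2026) proved a different limitation of NoisySGD, a floor on its noise multiplier. We know of no earlier local simulation of multi-epoch NoisySGD at the noise levels the accountant permits.

**Notation.** Logarithms are natural, and $\langle u,P\rangle=\sum_xu(x)P(x)$, also for signed measures. We assume $|\mathcal X|,|\mathcal P|\ge2$. A *feature map* sends $\mathcal X$ into the unit ball of a Hilbert space, which can be taken finite-dimensional. Given a feature map $\psi_Q$ associated with a distribution $Q$, define

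$$\Delta(P,Q)=\|\mathbb E_P\psi_Q-\mathbb E_Q\psi_Q\|.$$

## 3. Main results

**Theorem 4 (Converse for Gaussian compositions).** *Let $\mathcal A$ be a Gaussian composition on $N$ records, let $\eta\in(0,1)$, and put $R=10^4B^2N^2/\eta^3$.*

*(a) For every finite class $\mathcal P$, a one-bit protocol with $\lceil R\log|\mathcal P|\rceil$ users $\eta$-simulates $\mathcal A$ on $\mathcal P$.*

*(b) A one-bit protocol with $\lceil2R\lceil R\rceil\log|\mathcal X|\rceil$ users $\eta$-simulates $\mathcal A$ on all distributions over $\mathcal X$.*

*If all $\sigma_t\ge\sigma_0$ and $\epsilon\le1$, then $R=O_{\sigma_0}(\epsilon N^2/\eta^3)$.*

The protocol learns a distribution under local privacy and then runs $\mathcal A$, unchanged, on synthetic records from it. This works because the dependence of $\mathcal A$ on the distribution is controlled by the mean of one bounded feature map.

**Theorem 5 (Comparison inequality).** *For every Gaussian composition $\mathcal A$ and every distribution $Q$, there is a feature map $\psi_Q$ such that, for all $P$,*

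$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le7\,\big(NB\,\Delta(P,Q)\big)^{2/3}.$$

The point is that $\psi_Q$ does not depend on $P$, although the queries of $\mathcal A$ adapt to $P$. The proof is in Appendix A.

It remains to find $Q$ with small $\Delta(P,Q)$. The next lemma combines two standard tools: the Bayesian mixture bound (Yang & Barron, 1999) and a random-halfspace randomizer like that of Duchi et al. (2018). Feldman (2017) similarly reduces statistical query problems to comparisons with a reference distribution.

**Lemma 6.** *Let $\mathcal P$ be finite, and suppose a feature map $\psi_Q$ is given for every $Q$ in its convex hull. A one-bit protocol with $n$ users outputs $\hat Q$ in that hull with*

$$\mathbb E\,\Delta(P,\hat Q)^2\le9\pi\log|\mathcal P|/n\qquad\text{for all }P\in\mathcal P.$$

*If $\mathcal P$ consists of all empirical distributions of $m$ records, then for every distribution $P$,*

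$$\mathbb E\,\Delta(P,\hat Q)^2\le9\pi\Big(\frac{m\log|\mathcal X|}{n}+\frac1{8m}\Big).$$

*Proof.* Start with the uniform prior on $\mathcal P$, and let $Q_j$ be the posterior mean before user $j$ speaks. Draw a standard Gaussian vector $\xi$ and ask

$$u_j(x)=\|\psi_{Q_j}(x)\|\,\mathrm{sign}\big(\xi\cdot\psi_{Q_j}(x)\big).$$

At the end, output $Q_j$ for a uniformly random $j\le n$.

We have $\mathbb E_\xi[\xi u_j(x)]=\sqrt{2/\pi}\,\psi_{Q_j}(x)$. Bessel's inequality for the coordinates of $\xi$ gives

$$\mathbb E_\xi\langle u_j,P-Q_j\rangle^2\ge(2/\pi)\,\Delta(P,Q_j)^2. \tag{4}$$

Let $p_j^P$ be the law on $\{\pm1\}$ with mean $\langle u_j,P\rangle/3$. Pinsker's inequality and $\mathrm{KL}\le\chi^2$ give, for any $P'$,

$$\langle u_j,P-P'\rangle^2/18\le\mathrm{KL}(p_j^P\|p_j^{P'})\le\langle u_j,P-P'\rangle^2/8. \tag{5}$$

Since $p_j^P$ is linear in $P$, Bayes' rule gives $\prod_jp_j^{Q_j}(z_j)\ge|\mathcal P|^{-1}\prod_jp_j^{P'}(z_j)$ for every $P'\in\mathcal P$. Take logarithms and then expectations under $P$:

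$$\sum_j\mathbb E\,\mathrm{KL}(p_j^P\|p_j^{Q_j})\le\log|\mathcal P|+\sum_j\mathbb E\,\mathrm{KL}(p_j^P\|p_j^{P'}).$$

By (4) and (5), the left side is at least $n\,\mathbb E\Delta(P,\hat Q)^2/(9\pi)$. Taking $P'=P$ proves the first claim. For the second, average over $P'$ equal to the empirical distribution of $m$ independent draws from $P$. Then $\mathbb E\langle u_j,P-P'\rangle^2\le1/m$ and $|\mathcal P|\le|\mathcal X|^m$. ∎

*Proof of Theorem 4.* Apply Lemma 6 to the feature maps of Theorem 5, with $m=\lceil R\rceil$ for (b). In both cases $\mathbb E\Delta(P,\hat Q)^2\le9\pi/R$. Run $\mathcal A$ on $N$ i.i.d. records from $\hat Q$. By convexity of total variation and Jensen's inequality, the error is at most $7(9\pi N^2B^2/R)^{1/3}\le\eta$. The last claim is (3). ∎

**Corollary 7 (Statistical queries).** *Let $n$ be the number of users in either part of Theorem 4. On the same class, $\mathcal A$ can be $2\eta$-simulated by $n$ statistical queries of tolerance $\eta/n$.*

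*Proof.* Query $u_j$, clip the answer to $[-1,1]$, and draw $z_j$ with mean one third of the result. Couple this with the local protocol. While the two histories agree, the next bits differ with probability at most $\eta/n$. ∎

Thus, for $d$-bit records, $N=\mathrm{poly}(d)$, $\epsilon\le1$ and $\sigma_t\ge\sigma_0$, NoisySGD is simulated by polynomially many statistical queries of inverse polynomial tolerance.

The accountant also accepts mechanisms other than Gaussian sums. These can be stronger, since one round may run any private learner on its batch. The next theorem bounds that gain in terms of the batch size.

**Theorem 8 (Arbitrary mechanisms).** *There are absolute constants $C,C'$ with the following property. Let $\mathcal A$ be a general composition with cost at most 1. Fix a distribution $\nu$, $\Gamma\ge1$ and $\eta\in(0,1)$, and put $\ell=\log(10NT\Gamma/\eta)$. For every $Q\le\Gamma\nu$ there is a feature map $\psi_Q$ such that, for all $P\le\Gamma\nu$,*

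$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le\eta/2+e^{C(b+\ell)\ell^3}\Delta(P,Q)^2. \tag{6}$$

*Consequently, if every member of a finite class $\mathcal P$ is at most $\Gamma\nu$, a one-bit protocol with $\lceil e^{C'(b+\ell)\ell^3}\log|\mathcal P|\rceil$ users $\eta$-simulates $\mathcal A$ on $\mathcal P$.*

We prove (6) in Appendix B. The simulation then follows from Lemma 6 as before, because mixtures of $\mathcal P$ are also at most $\Gamma\nu$.

## 4. Examples and Discussion

**Selection and parities.** Let $K\ge3$, and let $\chi_1,\dots,\chi_K:\mathcal X\to\{\pm1\}$ be orthogonal with mean zero under $Q$. For $\beta\in(0,1]$, put $P_s=(1+\beta\chi_s)Q$. An algorithm *identifies* this family if, under each $P_s$, it outputs $s$ with probability at least $2/3$.

Taking $Q$ uniform on $\{\pm1\}^K$ and $\chi_s(x)=x_s$ gives selection of a biased coordinate. Taking $Q$ uniform on $\{0,1\}^d\times\{0,1\}$, $\chi_s(v,z)=(-1)^{z+s\cdot v}$ and $\beta=1$ gives parity learning, with $K=2^d$. In both cases the exponential mechanism (McSherry & Talwar, 2007) with scores $\sum_i\chi_s(x_i)$ is 1-DP and needs $O(\log K/\beta^2)$ records.

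**Corollary 9.** *(a) A Gaussian composition that identifies the family has $N\ge\sqrt K/(100\beta B)$.*

*(b) A general composition of cost at most 1 that identifies it has $\log K=O((b+\ell)\ell^3)$, where $\ell=\log(60NT)$. For parities with $N,T\le\mathrm{poly}(d)$, this forces $b=\Omega(d/\log^3d)$.*

*Proof.* Under $Q$, the probabilities of the $K$ answers sum to at most 1. So $\mathrm{TV}(\mathcal A(P_s),\mathcal A(Q))$ has average at least $2/3-1/K\ge1/3$. Bessel's inequality gives

$$\sum_s\Delta(P_s,Q)^2=\beta^2\sum_s\|\mathbb E_Q\chi_s\psi_Q\|^2\le\beta^2.$$

For (a), Theorem 5 and Jensen's inequality yield $1/3\le7(N^2B^2\beta^2/K)^{1/3}$. For (b), average (6) with $\nu=Q$, $\Gamma=2$ and $\eta=1/3$. ∎

**Tightness.** The same families show that the bounds are close to optimal. Both parts of the next statement are standard; for (b), compare Duchi et al. (2018).

**Proposition 10.** *(a) For $\epsilon\le1$, one Gaussian round of cost $\epsilon$ identifies the family with*

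$$N=O\Big(\frac{\sqrt{K\log K}}{\beta\sqrt\epsilon}+\frac{\log K}{\beta^2}\Big).$$

*(b) A 1-locally private protocol in which each user speaks once needs $\Omega(K/\beta^2)$ users to output $s$ with probability at least $1/2$ under every $P_s$.*

*Proof.* For (a), take $\gamma=1$, $\sigma=\epsilon^{-1/2}$ and $g(x)=(\chi_s(x))_s/\sqrt K$. In $\sqrt K\,Y$, the correct coordinate has mean $\beta N$ and the others have mean zero. Each coordinate is subgaussian with variance parameter $N+K/\epsilon$. Output the largest and apply a union bound.

For (b), fix a history. Let $r_z(x)\in[1/e,e]$ be the likelihood ratio of the next message $z$ under record $x$, relative to a record from $Q$. Under $P_s$ the ratio is $1+\beta\,\mathbb E_Q[r_z\chi_s]\ge1/e$. Hence the KL divergence of the message law under $Q$ relative to that under $P_s$ is at most $e\beta^2\,\mathbb E_z(\mathbb E_Q[r_z\chi_s])^2$. By Bessel's inequality its average over $s$ is at most $e^3\beta^2/K$. The chain rule and Pinsker's inequality bound the average total variation distance by $\sqrt{e^3n\beta^2/(2K)}$. This must be at least $1/2-1/K\ge1/6$. ∎

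With $\beta=1$, the algorithm in (a) has $\epsilon N^2=O(K\log K)$, and any $1/6$-simulation needs $\Omega(K)$ users. So Theorem 4(a) is optimal up to a factor $O(\log^2|\mathcal P|)$, on an example where $\log|\mathcal P|=O(\log N)$.

One round of the exponential mechanism learns parities with $b=N=O(d)$. Hence the exponential dependence on $b$ in Theorem 8 is necessary, and the batch size in Corollary 9(b) is optimal up to the factor $\log^3d$.

**Scope.** Theorem 4 needs the queries to be sums. Gaussian noise on nonlinear low-sensitivity queries solves selection with $\mathrm{polylog}(K)$ records (Leeman & Manurangsi, 2025). The simulation reproduces the law of the transcript on i.i.d. data, not its joint law with the records. Finally, the constant in (3) grows very quickly as $\sigma_0\to0$. For small noise multipliers, Theorem 4 should be read directly in terms of $B$.

## 5. Conclusion

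Amplification by subsampling converts about $\epsilon N^2$ local queries into a Rényi cost of $\epsilon$. We have shown that, on i.i.d. data from a finite class, this conversion can be reversed up to a factor logarithmic in the size of the class. This holds for all Gaussian compositions with bounded cost and noise multipliers bounded below. To gain more than a polynomial advantage over local privacy in this regime, an algorithm needs other mechanisms. For selection and parities, those mechanisms must also see large batches.

We leave open whether the factor $\log|\mathcal P|$ can be removed and whether the simulation can be made efficient. We also do not know whether the quadratic bound holds for Laplace noise or for noise multipliers tending to zero.

## References

Abadi, M., Chu, A., Goodfellow, I., McMahan, H. B., Mironov, I., Talwar, K., and Zhang, L. Deep learning with differential privacy. *CCS*, 2016.

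Abbe, E., Kamath, P., Malach, E., Sandon, C., and Srebro, N. On the power of differentiable learning versus PAC and SQ learning. *NeurIPS*, 2021.

Bassily, R., Nissim, K., Smith, A., Steinke, T., Stemmer, U., and Ullman, J. Algorithmic stability for adaptive data analysis. *STOC*, 2016.

Beimel, A., Haitner, I., Nissim, K., and Stemmer, U. On the round complexity of the shuffle model. *TCC*, 2020.

Blanc, G., Pires, W., and Pitassi, T. Differential privacy from axioms. arXiv:2511.21876, 2025.

Blum, A., Dwork, C., McSherry, F., and Nissim, K. Practical privacy: the SuLQ framework. *PODS*, 2005.

Borell, C. Positivity improving operators and hypercontractivity. *Mathematische Zeitschrift*, 180, 1982.

Bun, M., Gaboardi, M., Hopkins, M., Impagliazzo, R., Lei, R., Pitassi, T., Sivakumar, S., and Sorrell, J. Stability is stable: Connections between replicability, privacy, and adaptive generalization. *STOC*, 2023.

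Cheu, A. and Ullman, J. The limits of pan privacy and shuffle privacy for learning and estimation. *STOC*, 2021.

Duchi, J., Jordan, M., and Wainwright, M. Minimax optimal procedures for locally private estimation. *JASA*, 113, 2018.

Ertan, M. B. and van Dijk, M. Fundamental limitations of favorable privacy-utility guarantees for DP-SGD. arXiv:2601.10237, 2026.

Feldman, V. A general characterization of the statistical query complexity. *COLT*, 2017.

Feldman, V. and Ghazi, B. On the power of learning from $k$-wise queries. *ITCS*, 2017.

Kasiviswanathan, S., Lee, H., Nissim, K., Raskhodnikova, S., and Smith, A. What can we learn privately? *SIAM Journal on Computing*, 40, 2011.

Kearns, M. Efficient noise-tolerant learning from statistical queries. *JACM*, 45, 1998.

Leeman, E. and Manurangsi, P. Nearly-optimal private selection via Gaussian mechanism. arXiv preprint, 2025.

McSherry, F. and Talwar, K. Mechanism design via differential privacy. *FOCS*, 2007.

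Mironov, I. Rényi differential privacy. *CSF*, 2017.

Rogers, R., Roth, A., Smith, A., and Thakkar, O. Max-information, differential privacy, and post-selection hypothesis testing. *FOCS*, 2016.

Steinke, T. Composition of differential privacy & privacy amplification by subsampling. arXiv:2210.00597, 2022.

Yang, Y. and Barron, A. Information-theoretic determination of minimax rates of convergence. *Annals of Statistics*, 27, 1999.

Zhu, Y. and Wang, Y.-X. Poisson subsampled Rényi differential privacy. *ICML*, 2019.

## A. Proof of Theorem 5

We change the law of the records from $Q$ to $P$, one record at a time. The difficulty is that the records already changed may steer the queries towards a test for $P$. We therefore track the probability of an event that certifies this has not happened.

We use the following consequence of Gaussian reverse hypercontractivity, obtained from its two-function form with both exponents equal to $1-r$.

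**Lemma 11 (Borell, 1982).** *Let $\zeta,\zeta'$ be centered jointly Gaussian vectors, each with covariance $vI$ and with cross-covariance $rvI$, where $0\le r<1$. For measurable sets $S,S'$,*

$$\Pr[\zeta\in S,\ \zeta'\in S']\ge\big(\Pr[\zeta\in S]\Pr[\zeta'\in S']\big)^{1/(1-r)}.$$

### A.1. Inserting a record

Divide $Y_t$ by $\sigma_t$ and put $q_t=g_t/\sigma_t$. This is an invertible change of the transcript. Implement the sampling with independent uniform coins, including record $i$ in round $t$ when its coin is at most $\gamma_t$. The transcript $Y$ is then a function of the data, the coins and $Z=(Z_t)_t$.

Write $Z=H+V$, with independent $H\sim\mathcal N(0,I/5)$ and $V\sim\mathcal N(0,4I/5)$. Define

$$W(x;y,u)=\prod_t\Big(1-\gamma_t+\gamma_t\exp\big(5\,u_t\cdot q_t(x)-\tfrac52\|q_t(x)\|^2\big)\Big),$$

where $\gamma_t$ and $q_t$ are evaluated at $y_{<t}$. Let $\mathbb E_D$ denote expectation in a run on the data set $D$.

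**Lemma 12.** *For every $D$, $x$ and bounded measurable $F$,*

$$\mathbb E_{D+x}F(Y,V)=\mathbb E_D\big[F(Y,V)\,W(x;Y,H)\big],\qquad\mathbb E_D\big(W(x;Y,H)-1\big)^2\le B^2.$$

*Proof.* Condition on $V$ and on the coins of the records in $D$. In the run on $D+x$, put $O_t=H_t+\mathbf 1[x\text{ is sampled in round }t]\,q_t(x)$. In the run on $D$, put $O_t=H_t$. In both runs, $Y_{\le t}$ is the same function of $O_{\le t}$.

Given $O_{<t}$, the law of $O_t$ is $(1-\gamma_t)\mathcal N(0,I/5)+\gamma_t\mathcal N(q_t(x),I/5)$ in the first run and $\mathcal N(0,I/5)$ in the second. The density ratio is the $t$th factor of $W$, which proves the identity.

In the run on $D$, that factor has conditional mean 1 and conditional second moment at most $a_t=1+\gamma_t^2(e^{5/\sigma_t^2}-1)$. The numbers $a_t$ are predictable, so iterated conditioning gives $\mathbb E_D[W^2/\prod_ta_t]\le1$. Since $\prod_ta_t\le e^{\tilde\epsilon}$ and $\mathbb E_DW=1$, the second claim follows. ∎

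Let $\psi_Q(x)=(W(x;Y,H)-1)/B$, viewed as an element of $L^2$ for a run on $N$ i.i.d. records from $Q$. By Lemma 12, this is a feature map.

Now fix $P$, and set

$$L(y,u)=B^{-1}\langle W(\cdot;y,u),P-Q\rangle.$$

In the run on records from $Q$, we have $\mathbb E\,L(Y,H)^2=\Delta^2$, where $\Delta=\Delta(P,Q)$.

### A.2. The certificate

We want to restrict attention to runs in which $L(Y,H)$ is small. However, Lemma 12 applies only to functions of $(Y,V)$. We therefore build a substitute for $H$ out of $V$. For an independent $G\sim\mathcal N(0,3I/20)$, define

$$\Phi(y,v)=\mathbb E_G\,L(y,v/4+G)^2.$$

**Lemma 13.** *For every data set $D$ and every $\theta>0$,*

$$\mathbb E_D\Phi(Y,V)=\mathbb E_DL(Y,H)^2,\qquad\mathbb E_D\big[\mathbf 1\{\Phi(Y,V)\le\theta\}\,|L(Y,H)|\big]\le6\sqrt\theta.$$

*Proof.* Put $\zeta=V-4Z/5$ and $\zeta'=\zeta/4+G$. The vector $\zeta$ has covariance $4I/25$ and is uncorrelated with $Z$. The vector $\zeta'$ has covariance $(1/100+3/20)I=4I/25$. So both have the same law $\mu$, their correlation is $1/4$, and the pair is independent of $(Y,Z)$. Moreover,

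$$V=4Z/5+\zeta,\qquad H=Z/5-\zeta,\qquad V/4+G=Z/5+\zeta'.$$

Thus $(Y,H)$ and $(Y,V/4+G)$ have the same law, which proves the first claim.

For the second, condition on $(Y,Z)$, fix $\lambda>0$, and define

$$S=\{w:\Phi(Y,4Z/5+w)\le\theta\},\qquad S'=\{w:|L(Y,Z/5+w)|>\lambda\}.$$

For each value of $\zeta$ in $S$, Markov's inequality gives $\Pr_G[\zeta'\in S']\le\theta/\lambda^2$. Together with Lemma 11, this yields

$$\big(\mu(S)\mu(S')\big)^{4/3}\le\Pr[\zeta\in S,\ \zeta'\in S']\le\mu(S)\,\theta/\lambda^2.$$

If $\mu(S)>0$, divide by it to obtain $\min\{\mu(S),\mu(S')\}\le(\theta/\lambda^2)^{3/5}$. This also holds if $\mu(S)=0$. Since $\mu$ is symmetric,

$$\Pr\big[\Phi(Y,V)\le\theta,\ |L(Y,H)|>\lambda\big]=\Pr[\zeta\in S,\ -\zeta\in S']\le\min\{1,(\sqrt\theta/\lambda)^{6/5}\}.$$

The integral of the right side over $\lambda>0$ is $6\sqrt\theta$. Average over $(Y,Z)$. ∎

### A.3. The hybrid argument

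Fix a set $E$ of transcripts, and let $F(y,v)=\mathbf 1\{y\in E,\ \Phi(y,v)\le\theta\}$. Let $F_i$ be the expectation of $F(Y,V)$ when $i$ records are drawn from $P$ and $N-i$ from $Q$.

The experiments for $i-1$ and $i$ share a random data set $D$ of $N-1$ records. By Lemmas 12 and 13,

$$|F_i-F_{i-1}|=B\,\big|\mathbb E\,\mathbb E_D[F(Y,V)L(Y,H)]\big|\le6B\sqrt\theta.$$

When all records come from $Q$, Lemma 13 gives $\mathbb E\Phi(Y,V)=\Delta^2$. So $\mathcal A(Q)(E)\le F_0+\Delta^2/\theta$. Also $F_N\le\mathcal A(P)(E)$. Therefore

$$\mathcal A(Q)(E)-\mathcal A(P)(E)\le\Delta^2/\theta+6NB\sqrt\theta.$$

Take $\sqrt\theta=(\Delta^2/(NB))^{1/3}$, or let $\theta\to0$ if $\Delta=0$. Taking the supremum over $E$ proves Theorem 5. ∎

## B. Proof of Theorem 8

We use the same hybrid argument with a different certificate. We expand the likelihood ratio of one record into terms that involve few rounds, and test each term on synthetic batches.

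**Setup.** Put $c_t=e^{\epsilon_t}-1$ and $h=P-Q$. The cost bound and $\gamma\ge1/N$ give

$$\prod_t(1+\gamma^2c_t)\le e,\qquad\sum_t\gamma^2c_t\le2,\qquad1+c_t\le3N^2. \tag{7}$$

Let $f_t(S;y)$ be the probability of output $y_t$ on batch $S$ after history $y_{<t}$. Finite RDP implies that the support does not depend on $S$. For every possible transcript we may therefore define

$$r_t(x;y,S)=f_t(S+x;y)/f_t(S;y)-1.$$

Consider a run on $D$ with batches $S_t$. Given the data, all the batches and $Y_{<t}$, the variable $r_t=r_t(x;Y,S_t)$ has mean 0 and second moment at most $c_t$. Inserting $x$ multiplies the probability of the transcript by

$$W(x)=\prod_t(1+\gamma r_t)=\sum_{A\subseteq[T]}W_A(x),\qquad W_A(x)=\prod_{t\in A}\gamma r_t.$$

Choose the following parameters:

$$k=\lceil\log_2(440N/\eta)\rceil,\qquad\omega=\frac{\eta}{100N(T+1)^k},\qquad m=\lceil2bk+2\log(1/\omega)\rceil,$$

$$\delta=\omega^2/m,\qquad M=e(3N^2)^k,\qquad\theta=\omega^2(\Gamma M/\delta^2)^{-m}.$$

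**The feature map.** A *pattern* $\pi$ consists of a set $A\subseteq[T]$ with $1\le|A|\le k$, together with index sets $I_t\subseteq[N-1]$, $t\in A$, of total size at most $m$. The number $J$ of patterns is at most $(T+1)^k(TN+1)^m$. For $z\in\mathcal X^{N-1}$, let $u_\pi(x;y,z)$ be $\prod_{t\in A}\gamma r_t(x;y,z_{I_t})$ clipped to $[-1/\omega,1/\omega]$.

Take $\psi_Q(x)=\omega u_\pi(x;Y,z)\in L^2$, where $\pi$ is uniform, $Y\sim\mathcal A(Q)$ and $z\sim\nu^{N-1}$, all independent. Call a transcript $y$ *good* if

$$\sum_\pi\mathbb E_z\langle u_\pi(\cdot;y,z),h\rangle^2\le\theta.$$

By Markov's inequality, $Y\sim\mathcal A(Q)$ fails to be good with probability at most $J\Delta(P,Q)^2/(\omega^2\theta)$.

Let $D$ consist of $N-1$ independent records, each from $P$ or $Q$. We will prove that

$$\mathbb E\big[\mathbf 1\{Y\text{ good}\}\,|\langle W,h\rangle|\big]\le\eta/(2N). \tag{8}$$

Summing over the $N$ hybrid steps as in Appendix A.3 then gives

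$$\mathrm{TV}(\mathcal A(P),\mathcal A(Q))\le\eta/2+J\Delta(P,Q)^2/(\omega^2\theta).$$

We have $k=O(\ell)$ and $m=O((b+\ell)\ell)$, while $\log(1/\omega)$, $\log(1/\delta)$ and $\log M$ are $O(\ell^2)$. Hence $\log(J/(\omega^2\theta))=O((b+\ell)\ell^3)$, which proves (6).

**Terms with many rounds.** The empty set contributes nothing to (8), since $\langle1,h\rangle=0$. For fixed $x$, let $e_{j,t}$ be the sum of $W_A(x)$ over $A\subseteq[t]$ of size $j$. Then $e_{j,t}=e_{j,t-1}+\gamma r_te_{j-1,t-1}$, so

$$\mathbb Ee_{j,t}^2\le\mathbb Ee_{j,t-1}^2+\gamma^2c_t\,\mathbb Ee_{j-1,t-1}^2.$$

By induction, $\mathbb Ee_{j,T}^2$ is at most the $j$th elementary symmetric polynomial in the numbers $\gamma^2c_t$. By (7), this is at most $2^j/j!\le e^84^{-j}$. Since $\|h\|_1\le2$, the sets with $|A|>k$ together contribute at most $2e^42^{-k}\le\eta/(4N)$.

**Terms with few rounds.** Fix $A$ with $1\le|A|\le k$. By (7), $\mathbb EW_A(x)^2\le e$. Clipping $W_A$ to $[-1/\omega,1/\omega]$ therefore changes its contribution by at most $2e\omega\le6\omega$. After clipping, its pairing with $h$ is at most $2/\omega$ in absolute value.

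The total size of the batches in the rounds of $A$ is binomial with mean at most $bk$. It exceeds $m$ with probability at most $e^{2bk-m}\le\omega^2$. This event contributes at most $2\omega$.

Otherwise, condition on the index sets of these batches. They form a pattern $\pi$ and are independent of the record values. Relabel the records they contain as $x_1,\dots,x_{m'}$, where $m'\le m$. We decouple these records from $Y$ by a chain-rule argument of the kind used for max-information by Rogers et al. (2016).

Let $p_j$ be the law of $Y$ given $x_1,\dots,x_j$. Let $p_j^\circ$ be the corresponding law when record $j$ is deleted from every batch; it does not depend on $x_j$.

Given all the records and the sampling coins of the other records, the likelihood ratio for inserting record $j$ is a product over rounds. Its factors are $1+\gamma r_t$ for $t\notin A$, and either $1$ or $1+r_t$ for $t\in A$. By (7), its second moment in the run without record $j$ is at most $M$. Joint convexity of the $\chi^2$ divergence then gives

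$$\mathbb E\big[p_j(Y)/p_j^\circ(Y)\big]\le M.$$

Also, $\mathbb E[p_j^\circ(Y)/p_{j-1}(Y)]=1$, because $Y\sim p_{j-1}$ given $x_1,\dots,x_{j-1}$. Both expectations are under the actual run. Markov's inequality and a union bound show that

$$p_{m'}(Y)/p_0(Y)\le(M/\delta^2)^m \tag{9}$$

except with probability $2m\delta=2\omega^2$. The exceptional event contributes at most $4\omega$.

The ratio in (9) is the density of $(x_1,\dots,x_{m'},Y)$ relative to the law in which the records are independent of $Y$. Those records have joint density at most $\Gamma^m$ relative to $\nu^{m'}$. By the definition of a good transcript,

$$\mathbb E\big[\mathbf 1\{Y\text{ good and (9) holds}\}\,\langle u_\pi(\cdot;Y,D),h\rangle^2\big]\le(\Gamma M/\delta^2)^m\,\theta=\omega^2.$$

By Cauchy–Schwarz, this case contributes at most $\omega$.

Each set $A$ thus contributes at most $13\omega$. There are at most $(T+1)^k$ such sets, so together they contribute less than $\eta/(4N)$. This proves (8), and with it Theorem 8. ∎
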